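# Quadratic Maximization over the Reachable Values Set of a Stable Switched System: The Smallest Uniform Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a quadratic function over the reachable values of a discrete-time linear system in dimension $d$. The matrix may change arbitrarily at each step, within a family whose joint spectral radius is at most $\rho<1$. We prove that a convex quadratic form always attains its maximum before the rank $4.5\,d/(1-\rho)$. This horizon is independent of the initial set, of the form, and of the number, size and conditioning of the matrices. It is optimal up to the numerical factor, even for one diagonalizable matrix. We also locate the value of $\rho$ at which the horizon $d-1$ stops being sufficient. This amounts to finding the best constant in Bochi's inequality for products of $d$ matrices, which we show to be $(\sqrt2/\ln2)\,d$ with an error of at most $3$. General quadratic objectives and affine systems cost one additional logarithmic term. The proofs rest on a decomposition of vectors with respect to two arbitrary norms, with constants independent of the dimension.

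## 1 Introduction

### 1.1 Motivation

Proving that a program never overflows, or that a controlled plant respects its physical limits, requires bounding a function along every trajectory and for all time. A computation explores finitely many steps, so one must know when it can stop.

The usual answer compares the trajectories with a decaying envelope built from eigenvectors or from a Lyapunov function. The stopping rank then inherits the conditioning of that construction. This looks unavoidable, since stable systems can have arbitrarily large transients. We show that, although the height of the transient is unbounded, its date is controlled by the dimension and the decay rate alone, and linearly in the dimension. This remains true if an adversary chooses the dynamics at every step.

### 1.2 Context

Let $\Sigma$ be a nonempty compact set of real $d\times d$ matrices, and let $X^{\rm in}\subset\mathbb R^d$ be nonempty and compact. We consider the switched system
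$$x_{k+1}=A_kx_k,\qquad A_k\in\Sigma,\qquad x_0\in X^{\rm in}.\tag{1}$$
We write $\Sigma^k$ for the set of products of $k$ elements of $\Sigma$, and $\|\Sigma\|=\sup_{A\in\Sigma}\|A\|$. Matrix norms are always operator norms. The joint spectral radius is $\rho(\Sigma)=\lim_k\|\Sigma^k\|^{1/k}$.

Let $\mathcal R_k=\Sigma^kX^{\rm in}$, $\mathcal R_{<n}=\bigcup_{k<n}\mathcal R_k$ and $\mathcal R=\bigcup_k\mathcal R_k$. For $f(x)=x^\intercal Qx+q^\intercal x$ with $Q$ symmetric, the problem is to compute
$$\nu_{\rm opt}=\sup_{x\in\mathcal R}f(x)=\sup_{k\in\mathbb N}\nu_k,\qquad \nu_k=\max_{x\in\mathcal R_k}f(x).\tag{2}$$
An integer $K$ is a *horizon* if $\nu_{\rm opt}=\max_{k\le K}\nu_k$.

The *smallest uniform horizon* $\mathbf K(d,\rho)$ is the least integer that is a horizon for every $\Sigma$ with $\rho(\Sigma)\le\rho$, every $X^{\rm in}$ and every $Q\succeq0$, when $q=0$. Example 2 shows that no such integer exists if $q$ is unrestricted.

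### 1.3 Related works

Adjé [1] solves Problem (2) for one diagonalizable matrix and a convex or strictly concave objective, provided that a positive term $\nu_j$ is found. His horizon depends on that term and on an eigenbasis. He asks for the shortest possible horizon, and leaves for future work its dependence on the dimension, non-diagonalizable matrices and more general dynamics. Other instance-dependent bounds appear in [2] and, for the dual problem of the maximal admissible set [10], in [3].

For one matrix, polynomial identities are available. Dostál [8] proved that a contraction with spectral radius at most $\rho<1$ has a strictly contracting power whose exponent depends only on $d$ and $\rho$. Quantitative spectral estimates are given in [14]. Ossareh and Kolmanovsky [11] compute a stopping rank from the characteristic polynomial. Peaks of recurrences with equal roots are analysed in [12]. These methods do not apply to products of noncommuting matrices.

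For families, Bochi [5] proved that
$$\|\Sigma^d\|\le C\,\rho(\Sigma)\,\|\Sigma\|^{d-1}\tag{3}$$
for every norm, with $C$ depending only on $d$. We denote the best constant by $C_d$. As discussed in [6], his proof gives a superpolynomial bound of the type $d^{3d/2}$. Breuillard [6, Theorem 6] obtained the constant $2^7d^4$ by replacing the length $d$ with $2d^2$. Through Lemma 3 below, this gives a horizon $O(d^2\ln d/(1-\rho))$.

Epperlein and Wirth [9] conjectured that $\|\Sigma^n\|\le\Theta_d(n\|\Sigma\|)^{d-1}$ for all $n\ge1$ when $\rho(\Sigma)=1$. They also conjectured that the joint spectral radius is locally $1/d$-Hölder. Both statements are now theorems: see Colbrook and Stepaniants [7, Theorems 2.1 and 2.3]. A product bound of this form also yields a uniform horizon. However, $\Theta_d\ge1$, so for fixed $\rho$ the resulting horizon is at least of order $d\ln d$.

Some of our ingredients are classical. Comparing a given norm with a nearly extremal one is the starting point of [5]. The sets $B_j$ below are unit balls of Peetre's $J$-functional [4], and the orthogonality we use is that of Birkhoff and James.

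### 1.4 Contributions and Outline of the paper

The main result (Theorem 2) is that, for $d\ge2$ and $0<\rho<1$,
$$\frac{d-1}{1-\rho}-1\ \le\ \mathbf K(d,\rho)\ <\ \frac{4.5\,d}{1-\rho}.$$
Moreover, $\mathbf K(d,\rho)$ leaves its minimal value $d-1$ exactly at the threshold $\rho=1/C_d$, and we prove (Theorem 1) that
$$\Big|\,C_d-\frac{\sqrt2}{\ln2}\,d\,\Big|\le3.$$

Section 2 studies products of contractions in an arbitrary normed space. Section 3 applies this study to Problem (2), including general quadratic objectives and affine systems. Section 4 gives examples showing the limits of these results, and Section 5 concludes.

## 2 On products of contractions in a normed space

In this section, spaces may be real or complex, and families need only be bounded. We define
$$\gamma_n=\gamma_n(d,\rho)=\sup\|\Sigma^n\|,$$
where the supremum runs over normed spaces of dimension at most $d$ and families with $\|\Sigma\|\le1$ and $\rho(\Sigma)\le\rho$. The sequence $(\gamma_n)$ is nonincreasing and bounded by $1$.

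We use one result of Rota and Strang [13]: for every $\rho'>\rho(\Sigma)$, there is a norm $\|\cdot\|'$ with $\|\Sigma\|'\le\rho'$.

### 2.1 A decomposition with respect to two norms

Let $\|\cdot\|$ and $\|\cdot\|'$ be two norms on a space $E$ of dimension $d$. For a subspace $U$, write $v\perp U$ if $\|v\|\le\|v+u\|$ for all $u\in U$. This relation is preserved by scaling $v$. If $u$ is a nearest point of $U$ to $x$ for $\|\cdot\|$, then $x-u\perp U$.

Start from $U_0=\{0\}$ and $t_0=0$. For $j=1,\dots,d$, choose $v_j$ minimizing $\|v\|'$ on the nonempty compact set $\{v:\|v\|=1,\ v\perp U_{j-1}\}$, and put
$$U_j=U_{j-1}\oplus\operatorname{span}(v_j),\qquad t_j=\|v_j\|'+2t_{j-1},\qquad\theta_j=\frac{t_{j-1}}{t_j}\in\big[0,\tfrac12\big).$$
For $0\le j\le d$, define the convex set
$$B_j=\{x:\|x\|\le1,\ \|x\|'\le t_j\}.$$

**Lemma 1.** *For $1\le j\le d$:*

1. *$\|u\|'\le t_j\|u\|$ for all $u\in U_j$;*
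2. *$\|v\|'\ge(1-2\theta_j)\,t_j\|v\|$ for all $v\perp U_{j-1}$.*

*In particular, $\{0\}=B_0\subset B_1\subset\dots\subset B_d$, and $B_d$ is the unit ball of $\|\cdot\|$.*

*Proof.*

1. Write $u=cv_j+u'$ with $u'\in U_{j-1}$. Orthogonality gives $|c|\le\|u\|$, hence $\|u'\|\le2\|u\|$. By induction, $\|u\|'\le(\|v_j\|'+2t_{j-1})\|u\|$.
2. This is the minimality of $\|v_j\|'=(1-2\theta_j)t_j$.

The description of $B_d$ follows from the first statement, since $U_d=E$. ∎

**Lemma 2.** *Let $1\le j\le d$, $\|x\|\le1$ and $\|x\|'\le\alpha t_j$. Then:*

1. *$x\in\alpha B_j+6B_{j-1}$;*
2. *if $\theta_j<1/3$, then $x\in\kappa B_j+(1+\kappa)B_{j-1}$, where $\kappa=\dfrac{\alpha+\theta_j}{1-3\theta_j}$.*

*Proof.* Write $\theta=\theta_j$. Let $u$ be a nearest point of $U_{j-1}$ to $x$ for $\|\cdot\|$. Put $v=x-u$ and $\delta=\|v\|\le1$. Since $\|u\|\le1+\delta$, Lemma 1 gives $u\in(1+\delta)B_{j-1}$, and then
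$$(1-2\theta)\,\delta\ \le\ \frac{\|v\|'}{t_j}\ \le\ \frac{\|x\|'+\|u\|'}{t_j}\ \le\ \alpha+\theta+\theta\delta.$$
Set $\mu=\alpha+\theta+3\theta\delta$. These inequalities show that $\delta\le\mu$ and $\|v\|'\le\mu t_j$. Thus $v\in\mu B_j$.

1. We have $\mu\le\alpha+4\theta$ and $\theta B_j\subset B_{j-1}$. So $v\in\alpha B_j+4B_{j-1}$, while $u\in2B_{j-1}$.
2. The inequality $\delta\le\mu$ reads $\delta\le\kappa$. Hence $\mu\le\alpha+\theta+3\theta\kappa=\kappa$. ∎

### 2.2 Products of arbitrary length

For $0<\rho<1$ and $0<\varepsilon\le1$, define
$$N(\varepsilon)=\left\lfloor\frac{4.5\,d+3.2\ln(1/\varepsilon)}{1-\rho}\right\rfloor.\tag{4}$$

**Proposition 1.**

1. *For all $\rho\ge0$, $\ \gamma_n\le\sum_{i=0}^{\min(n,d-1)}\binom ni6^i\rho^{n-i}$.*
2. *If $\rho<1/3$, then $\gamma_n\le4^{d-1}\Big(\dfrac{1+7\rho}{4-12\rho}\Big)^n$.*
3. *If $0<\rho<1$, then $\gamma_n<\varepsilon$ for all $n\ge N(\varepsilon)$.*

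*Proof.* The first two bounds are nondecreasing in $d$ and continuous in $\rho$. By the result of Rota and Strang, it suffices to prove them when $\dim E=d$, $\|\Sigma\|\le1$ and $\|\Sigma\|'\le\rho$. Every $x\in\Sigma B_j$ then satisfies the hypothesis of Lemma 2 with $\alpha=\rho$.

Suppose that $\Sigma B_j\subset aB_j+bB_{j-1}$ for all $j\geq1$, with $a,b\ge0$. By linearity, convexity and $B_0=\{0\}$, an induction on $n$ gives
$$\Sigma^nB_d\subset\sum_{i=0}^{\min(n,d-1)}\binom ni a^{n-i}b^i\,B_{d-i}.$$
Therefore, for every $z\in(0,1]$,
$$\|\Sigma^n\|\le\sum_{i=0}^{\min(n,d-1)}\binom nia^{n-i}b^i\le z^{1-d}(a+bz)^n.\tag{5}$$

1. By the first statement of Lemma 2, we may take $a=\rho$ and $b=6$.

2. We may take $a=2\rho/(1-3\rho)$ and $b=1+a$. Indeed, if $\theta_j\ge\rho$, then $\Sigma B_j\subset B_{j-1}$. If $\theta_j<\rho$, the second statement of Lemma 2 applies with $\kappa\le a$. Now choose $z=1/4$ in (5).

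3. Let $h=\lfloor3.5/(1-\rho)\rfloor$ and $y=3.5/(h+1)$, so that $y<1-\rho$. Then
$$\ln\frac1\rho>-\ln(1-y)\ge\frac{2y}{2-y}=\frac7{2h-1.5}>\frac{3.5}h.$$
Thus $\rho^h<e^{-3.5}<1/33$. The second statement, applied to $\Sigma^h$ with the bound $1/33$, gives
$$\gamma_{hm}\le4^{d-1}3^{-m}.$$
This is smaller than $\varepsilon$ for $m=\lfloor\log_3(4^{d-1}/\varepsilon)\rfloor+1$. We have $m\le d\log_34+\log_3(1/\varepsilon)$. Since $3.5\log_34<4.5$ and $3.5/\ln3<3.2$, the integer $hm$ is at most $N(\varepsilon)$. ∎

As a by-product, the Hölder estimate of [7] holds with an absolute constant, in every norm.

**Corollary 1.** *Suppose that $\|\Sigma\|,\|\widetilde\Sigma\|\le1$, and let $\delta$ be the Hausdorff distance between the two families. Then $|\rho(\Sigma)-\rho(\widetilde\Sigma)|\le7\,\delta^{1/d}$.*

*Proof.* We may assume $0<\delta<1$. Put $z=\delta^{1/d}$, $a=\rho(\Sigma)+6z$ and $V(x)=\sup\{a^{-n}\|Mx\|:n\ge0,\ M\in\Sigma^n\}$. By the first statement of Proposition 1, $V$ is a norm with $\|x\|\le V(x)\le z^{1-d}\|x\|$. Moreover $V(Ax)\le aV(x)$ for $A\in\Sigma$. For $\widetilde A\in\widetilde\Sigma$, it follows that
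$$V(\widetilde Ax)\le aV(x)+z^{1-d}\delta\|x\|\le(a+z)V(x).$$
Hence $\rho(\widetilde\Sigma)\le\rho(\Sigma)+7z$. Exchange the two families to conclude. ∎

### 2.3 Products of length $d$

For products of length exactly $d$, treating two factors at a time gives the sharp leading constant.

**Proposition 2.** *If $\rho<1/3$, then $\gamma_d\le\exp\Big(\dfrac{\sqrt2\,d\rho}{1-3\rho}\Big)-1$.*

*Proof.* As before, we may assume $\dim E=d$, $\|\Sigma\|\le1$, $\|\Sigma\|'\le\rho$ and $\rho>0$. Put $r=\rho/(1-3\rho)$ and $b_j=\min(1,\theta_j/\rho)$. Note that $b_1=0$.

For $i<j$, say that *the passage from $j$ to $i$ costs at most $c$* if
$$\Sigma^{j-i}B_j\subset e^{cr}B_i+(e^{cr}-1)B_d.$$
Since $\Sigma B_d\subset B_d$, the costs of consecutive passages add. We must show that the passage from $d$ to $0$ costs at most $\sqrt2\,d$.

*Single steps.* If $b_j=1$, then $\Sigma B_j\subset B_{j-1}$, so the step from $j$ to $j-1$ costs $0$. Otherwise, Lemma 2 applies with $\kappa\le(1+b_j)r$. As $1+\kappa\le e^\kappa$, the step costs at most $1+b_j$ in all cases.

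*Double steps.* We claim that, for $j\ge2$, the passage from $j$ to $j-2$ costs at most
$$2\sqrt2+b_{j-1}-b_j.\tag{6}$$
Two single steps suffice in three cases:

- if $b_j\le\sqrt2-1$, they cost at most $2+b_j+b_{j-1}$;
- if $b_j=1$, they cost at most $1+b_{j-1}$;
- if $b_{j-1}=1$, they cost at most $1+b_j$.

Each of these costs is at most (6).

In the remaining case, $\sqrt2-1<b_j<1$ and $b_{j-1}<1$. Every $x\in\Sigma^2B_j$ satisfies $\|x\|\le1$ and $\|x\|'\le\rho^2t_j=(\rho/b_j)\,t_{j-1}$. Lemma 2 at the index $j-1$ gives a cost of at most $1/b_j+b_{j-1}$. This is at most (6), because $b+1/b\le2\sqrt2$ on $[\sqrt2-1,1]$.

*Averaging.* Consider two routes from $d$ to $0$. One uses the double steps starting at the even indices $j\ge2$, and the other those starting at the odd indices $j\ge3$. Each route is completed by single steps at its ends. Together they use every double step once, the single step from $d$ once, and the single step from $1$ once. By telescoping, the sum of their costs is at most
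$$(1+b_d)+(1+b_1)+2\sqrt2(d-1)+b_1-b_d=2+2\sqrt2(d-1).$$
So one of them costs at most $\sqrt2\,d$. ∎

**Proposition 3.** *Let $d\ge2$ and $\sigma=2^{1/(d-1)}-1$. There are a norm on $\mathbb R^d$ and a family $\Sigma$ of $d$ matrices with $\|\Sigma\|=\|\Sigma^d\|=1$ and $\rho(\Sigma)\le\sigma/\sqrt2$.*

*Proof.* Put $\rho=\sigma/\sqrt2$, $\beta=\sqrt2-1$ and $\tau=\beta\rho/(1+\sigma)$. Then $\tau\le\beta\rho$ and $\tau<1/2$. Let $(e_i)$ be the canonical basis. Put $w_k=(1+\sigma)e_{k+1}+\sigma e_k$ for $1\le k<d$, and $w_d=0$. Define $\Sigma=\{A_1,\dots,A_d\}$ by
$$A_ke_i=\begin{cases}(-1)^{k-1-i}\,e_k&\text{if }i<k,\\(-\tau)^{i-k}\,w_k&\text{if }i\ge k.\end{cases}$$

*The first norm.* For $0\le i<d$, let $a_i=(1+\sigma)^i\in[1,2]$ and $x_i=a_ie_{i+1}+(a_i-1)e_i$, so that $x_0=e_1$. Take as unit ball the convex hull of the vectors $\pm e_i$ and $\pm x_i$.

For $k<d$, we have $w_k=\lambda x_k+(1-\lambda)e_{k+1}$ with $\lambda=\sigma/(a_k-1)\in(0,1]$. So every $w_k$, and every $A_ke_i$, lies in the ball. Next,
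$$A_kx_i=\begin{cases}\pm e_k&\text{if }i\le k-2,\\x_k&\text{if }i=k-1\text{ and }k<d,\\e_d&\text{if }i=k-1\text{ and }k=d,\\(-\tau)^{i-k}(a_i-1-\tau a_i)\,w_k&\text{if }i\ge k.\end{cases}$$
Both $a_i-1$ and $\tau a_i$ lie in $[0,1]$, so all these vectors are in the ball. Thus $\|\Sigma\|\le1$.

We also have $A_d\cdots A_1e_1=e_d$. The linear form $e_i\mapsto(-1)^i$ has modulus $1$ on every generator of the ball, so $\|e_1\|=\|e_d\|=1$. Hence $\|\Sigma\|=\|\Sigma^d\|=1$.

*The second norm.* Put $g_i=\tau^{-i}e_i$. Let $y_i=\beta g_i+\sqrt2\,g_{i-1}$ for $2\le i\le d$, and $y_{d+1}=0$. Let $D$ be the convex hull of the vectors $\pm g_i$ and $\pm y_i$. Since $\tau^{-k}w_k=\rho\,y_{k+1}$, we obtain
$$A_kg_i=\begin{cases}-(-\tau)^{k-i}g_k&\text{if }i<k,\\(-1)^{i-k}\rho\,y_{k+1}&\text{if }i\ge k,\end{cases}\qquad A_ky_i=\begin{cases}-(-\tau)^{k-i}(\beta-\sqrt2\tau)\,g_k&\text{if }i<k,\\\beta\rho\,y_{k+1}+\sqrt2\tau\,g_k&\text{if }i=k,\\\pm\rho\,y_{k+1}&\text{if }i>k.\end{cases}$$
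Here $\tau\le\rho$, $|\beta-\sqrt2\tau|\le1$ and $\beta\rho+\sqrt2\tau\le\beta(1+\sqrt2)\rho=\rho$. Therefore $\Sigma D\subset\rho D$, which gives $\rho(\Sigma)\le\rho$. ∎

The same proof works on $\mathbb C^d$, with absolutely convex hulls.

**Theorem 1.** *For $d\ge2$, the best constant in Bochi's inequality (3) satisfies*
$$\frac{\sqrt2}{\ln2}\,d-3\ \le\ C_d\ \le\ \frac{\sqrt2}{\ln2}\,d+3.$$

*Proof.* By homogeneity, assume $\|\Sigma\|=1$. Define $\rho_0$ by $1/\rho_0=\sqrt2\,d/\ln2+3$. The bound of Proposition 2 is a convex function of $\rho\in[0,1/3)$. It equals $0$ at $0$ and $1$ at $\rho_0$. Hence $\|\Sigma^d\|\le\rho(\Sigma)/\rho_0$ when $\rho(\Sigma)\le\rho_0$. For $\rho(\Sigma)>\rho_0$, the same inequality follows from $\|\Sigma^d\|\le1$.

For the lower bound, use Proposition 3 and the inequality $1/(e^s-1)\ge1/s-1/2$ for $s>0$:
$$C_d\ge\frac{\sqrt2}{2^{1/(d-1)}-1}\ge\frac{\sqrt2\,(d-1)}{\ln2}-\frac1{\sqrt2}\ge\frac{\sqrt2}{\ln2}\,d-3.\qquad∎$$

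## 3 Maximization of a quadratic function over the reachable values set

We return to Problem (2), under a single assumption.

**Assumption 1.** *We are given $\rho\in(0,1)$ with $\rho(\Sigma)\le\rho$.*

The set $\mathcal R$ is then bounded. To apply Section 2, we use the norm that this set defines.

**Lemma 3.** *Let $Y\subset\mathbb R^d$ be nonempty and bounded, with $\Sigma Y\subset Y$. Let $\Omega_Y$ be the closed convex hull of $Y\cup(-Y)$. Then $\Sigma^n\Omega_Y\subset\gamma_n\Omega_Y$ for all $n$.*

*Proof.* We may assume $Y\ne\{0\}$. The span of $Y$ is invariant under $\Sigma$, and $\Omega_Y$ is the unit ball of a norm on it. In this norm, the restricted family has norm at most $1$. Its joint spectral radius is at most $\rho$. The definition of $\gamma_n$ gives the result. ∎

We write $\Omega=\Omega_{\mathcal R}$. Lemma 3 shows that $\mathcal R_k\subset\gamma_k\Omega$ for all $k$.

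### 3.1 Bounding the smallest uniform horizon

**Proposition 4.** *If $\gamma_n<1$, then $\Omega=\operatorname{conv}(\mathcal R_{<n}\cup-\mathcal R_{<n})$. Consequently, every even quasi-convex function has the same supremum on $\mathcal R_{<n}$, on $\mathcal R$ and on $\Omega$.*

*Proof.* Fix $c\in\mathbb R^d$ and let $H=\sup_{\mathcal R}|c^\intercal x|=\max_\Omega c^\intercal x$. On $\mathcal R_k$ with $k\ge n$, we have $|c^\intercal x|\le\gamma_nH$. So $H=\max_{\mathcal R_{<n}}|c^\intercal x|$, whether $H>0$ or $H=0$. The two compact convex sets thus have the same support function. The consequence follows because the sublevel sets of an even quasi-convex function are symmetric and convex. ∎

**Theorem 2.** *Let $d\ge2$ and $0<\rho<1$. Then:*

1. *$\dfrac{d-1}{1-\rho}-1\le\mathbf K(d,\rho)<\dfrac{4.5\,d}{1-\rho}$, and the lower bound already holds for systems with one diagonalizable matrix;*
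2. *if $\rho<1/8$, then $\mathbf K(d,\rho)\le\dfrac{d-1}{1-8\rho}$;*
3. *$\mathbf K(d,\rho)=d-1$ if $\rho<1/C_d$, and $\mathbf K(d,\rho)\ge d$ if $\rho>1/C_d$.*

*Proof.* By Proposition 4, $\gamma_n<1$ implies $\mathbf K(d,\rho)\le n-1$.

1. The upper bound follows from $\gamma_{N(1)}<1$.

   For the lower bound we use the equal-roots example, as in [12]. Let $A=\rho\,\mathrm{Id}+S$, where $Se_i=e_{i+1}$ for $i<d$ and $Se_d=0$. Take $X^{\rm in}=\{e_1\}$ and $Q=e_de_d^\intercal$. Then $\nu_k=0$ for $k<d-1$, and $\sqrt{\nu_k}=\binom k{d-1}\rho^{k-d+1}$ otherwise. For $k\ge d$,
   $$\sqrt{\nu_k/\nu_{k-1}}=\frac{k\rho}{k-d+1},$$
   which exceeds $1$ exactly when $k<(d-1)/(1-\rho)$. Let $k^*$ be the largest integer smaller than $(d-1)/(1-\rho)$. Then $\nu_{k^*}>\nu_k$ for all $k<k^*$. These finitely many strict inequalities persist if the diagonal entries are replaced by distinct numbers slightly smaller than $\rho$.

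2. On $[0,1/8]$, the logarithmic derivative of $(1+7\rho)/(1-3\rho)$ is $10/(1+4\rho-21\rho^2)\le10$. So this quotient is at most $e^{10\rho}\le4^{8\rho}$. Proposition 1 gives $\gamma_n\le4^{\,d-1-n(1-8\rho)}$, which is smaller than $1$ for $n>(d-1)/(1-8\rho)$.

3. The example above has $k^*\ge d-1$. If $\rho<1/C_d$, then $\gamma_d\le C_d\,\rho<1$ by (3), since a family in smaller dimension can be extended by a zero block. Hence $\mathbf K(d,\rho)=d-1$.

   Suppose now that $\rho>1/C_d$. There are a norm and a compact family with $\|\Sigma\|=1$ and $\|\Sigma^d\|>\rho(\Sigma)/\rho$. Choose $\lambda>1/\|\Sigma^d\|\ge1$ such that $\lambda\rho(\Sigma)\le\rho$. Choose $M\in\Sigma^d$, a unit vector $x$ and a vector $c$ of dual norm $1$ with $c^\intercal Mx>1/\lambda$. For the family $\lambda\Sigma$, with $X^{\rm in}=\{x\}$ and $Q=cc^\intercal$, we get $\nu_k\le\lambda^{2(d-1)}<\nu_d$ for all $k<d$. ∎

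By the first two statements, the excess $\mathbf K(d,\rho)-(d-1)$ is of order $d\rho/(1-\rho)$, up to an additive $1$, uniformly in $d$ and $\rho$.

The third statement shows that switching does delay peaks. For one contraction, the Cayley–Hamilton theorem gives $\|A^d\|\le(1+\rho)^d-1$. The horizon $d-1$ then suffices for $\rho<2^{1/d}-1\approx0.693/d$. With switching, it fails from $1/C_d\approx0.490/d$ onwards, for large $d$.

The same argument bounds the number of steps that determine a maximal admissible set [3, 10]. The asymmetry ratio $\lambda$ below plays the same role as in [11].

**Corollary 2.** *Let $P$ be a convex set containing $0$, with $-P\subset\lambda P$ for some $\lambda\ge1$. If $\Sigma^kx\subset P$ for all $k<N(1/\lambda)$, then $\Sigma^kx\subset P$ for all $k$.*

*Proof.* Take $X^{\rm in}=\{x\}$. Proposition 4 gives $\Omega\subset\lambda P$. For $k\ge N(1/\lambda)$, we obtain $\mathcal R_k\subset\gamma_k\lambda P\subset P$. ∎

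### 3.2 About general quadratic objectives

Now let $Q$ have any signature, and let $q$ be arbitrary. With $|Q|=(Q^2)^{1/2}$, define
$$L=\sup_{x\in\mathcal R}\big(x^\intercal|Q|x+|q^\intercal x|\big).$$
The function maximized here is even and convex. By Proposition 4, $L$ is computed on the first $N(1)$ ranks.

**Theorem 3.** *For all $k$, $|\nu_k|\le\gamma_kL$. In particular, if $\nu_j>0$, then Problem (2) has a maximizer, and every maximizer has rank smaller than*
$$N(\nu_j/L)\le\frac{4.5\,d+3.2\ln(L/\nu_j)}{1-\rho}.$$

*Proof.* Every $x\in\mathcal R_k$ can be written $\gamma_ky$ with $y\in\Omega$. As $\gamma_k\le1$, Proposition 4 gives
$$|f(x)|\le\gamma_k\big(y^\intercal|Q|y+|q^\intercal y|\big)\le\gamma_kL.$$
For $k\ge N(\nu_j/L)$, Proposition 1 then gives $\nu_k<\nu_j$. ∎

### 3.3 About the search for a positive term

For one matrix and a convex objective, a spectral condition removes the need for a positive term. The polynomial used in the proof comes from a classical construction going back to Poincaré.

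**Proposition 5.** *Let $\Sigma=\{A\}$.*

1. *Suppose that every nonzero eigenvalue $\lambda$ satisfies $|\arg\lambda|\ge\vartheta$, where $0<\vartheta\le\pi$. Put $m=d\lceil\pi/(2\vartheta)\rceil$. Then $\operatorname{conv}\mathcal R=\operatorname{conv}\mathcal R_{<m+N(1/m)}$. Hence every convex objective attains its maximum before the rank $m+N(1/m)$.*
2. *If $A$ has an eigenvalue in $(0,1)$, then some linear objective has no maximizer for some initial point.*

*Proof.*

1. To each pair of nonreal eigenvalues $re^{\pm i\varphi}$, with $0<\varphi<\pi$, associate
   $$z^{2p}-2r^p\cos(p\varphi)\,z^p+r^{2p},\qquad p=\lceil\pi/(2\varphi)\rceil.$$
   Here $\cos(p\varphi)\le0$. To each real eigenvalue $\lambda\le0$, associate $z-\lambda$. Multiply these polynomials, with multiplicities, and normalize. We obtain a polynomial $\Pi$ of degree at most $m$, with nonnegative coefficients, such that $\Pi(1)=1$ and $\Pi(A)=0$. In particular, $0\in\operatorname{conv}\mathcal R_{<m+1}$.

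   The polynomial $\Pi(z)(1+z+\dots+z^m)$ also vanishes at $A$. Its coefficient of $z^m$ is $1$, and its other coefficients are nonnegative with sum $m$. Let $\mathcal C$ be the closed convex hull of $\mathcal R$, and let $Y=\bigcup_{k\ge m}\mathcal R_k$. We deduce that $-Y\subset m\mathcal C$, and so $\Omega_Y\subset m\mathcal C$.

   Put $n=N(1/m)$. By Lemma 3, $\mathcal R_k\subset m\gamma_n\mathcal C$ for $k\ge m+n$, and $m\gamma_n<1$. A linear form with a positive maximum on $\mathcal C$ therefore attains it on $\mathcal R_{<m+n}$. A zero maximum is attained at $0\in\operatorname{conv}\mathcal R_{<m+n}$. Thus $\mathcal C$ and $\operatorname{conv}\mathcal R_{<m+n}$ have the same support function.

2. If $Av=\lambda v$ with $v\ne0$ and $0<\lambda<1$, take $X^{\rm in}=\{v\}$ and $f(x)=-v^\intercal x$. ∎

### 3.4 Algorithm to solve Problem (2)

The inputs are the data of the problem, the bound $\rho$ and a tolerance $\varepsilon\in(0,1]$.

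1. Set $n=N(1)$ and compute $v=\max_{k<n}\nu_k$. If $Q\succeq0$ and $q=0$, return $v$.
2. Compute $L$ on $\mathcal R_{<n}$. If $L=0$, return $0$.
3. While $n<N(\max(\varepsilon,v/L))$, replace $v$ by $\max(v,\nu_n)$ and $n$ by $n+1$.
4. If $v\ge\varepsilon L$, return $v$. Otherwise, return the interval $[\max(0,v),\varepsilon L]$.

At most $N(\varepsilon)$ ranks are visited. By Theorems 2 and 3, a returned number equals $\nu_{\rm opt}$. A returned interval contains $\nu_{\rm opt}$, by Theorem 3 and because $\nu_k\to0$. This interval replaces the failure status of the algorithm in [1].

### 3.5 From linear systems to affine ones

Consider $x_{k+1}=A_kx_k+b_k$, where $(A_k,b_k)$ ranges over a nonempty compact set whose family $\Sigma$ of linear parts satisfies Assumption 1. We keep the notation $\mathcal R_k$, $\mathcal R$ and $\nu_k$. The set $\mathcal R$ is still bounded. Let $\mathcal C$ be its closed convex hull.

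If the affine maps share a fixed point, as is the case for one map, a translation reduces the problem to the previous subsections. In general, we have the following result, which covers bounded disturbances.

**Theorem 4.** *Let $n=N(\varepsilon)$. Then $\mathcal R\subset\mathcal R_{<n+1}+\varepsilon(\mathcal C-\mathcal C)$. Moreover, every quadratic $f$ satisfies*
$$0\le\nu_{\rm opt}-\max_{k\le n}\nu_k\le5\varepsilon\Big(\max_{\mathcal C}f-\min_{\mathcal C}f\Big).$$

*Proof.* Applying the same affine map to two reachable values shows that $Y=\mathcal R-\mathcal R$ satisfies $\Sigma Y\subset Y$. We have $\Omega_Y=\mathcal C-\mathcal C$.

Let $x\in\mathcal R_k$ with $k>n$. Write $x=\Phi(y)$, where $y\in\mathcal R_{k-n}$ and $\Phi$ is the composition of the last $n$ maps. Take $x_0\in X^{\rm in}$ and put $x'=\Phi(x_0)\in\mathcal R_n$. By Lemma 3,
$$x-x'\in\Sigma^nY\subset\varepsilon(\mathcal C-\mathcal C).$$
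This proves the inclusion.

Write $x-x'=\varepsilon(p-p')$ with $p,p'\in\mathcal C$, and let $c=(x+x')/2\in\mathcal C$. Since $f$ is quadratic,
$$f(x)-f(x')=\varepsilon\,\nabla f(c)^\intercal(p-p')=\varepsilon\Big[4f\big(\tfrac{c+p}2\big)-4f\big(\tfrac{c+p'}2\big)-f(p)+f(p')\Big].$$
The four points in the bracket belong to $\mathcal C$, which gives the inequality. ∎

## 4 Examples

**Example 1 (Conditioning).** Take
$$A=\begin{pmatrix}\rho&0\\1&\rho-\eta\end{pmatrix},\qquad0<\eta<\rho,\qquad X^{\rm in}=\{e_1\},\qquad Q=e_2e_2^\intercal.$$
Then $\sqrt{\nu_k}=(\rho^k-(\rho-\eta)^k)/\eta\le k\rho^{k-1}$. The horizon of [1] comes from an envelope $\sqrt{\nu_k}\le c\rho^k$, which forces $c\ge1/\eta$. That horizon therefore tends to infinity as $\eta\to0$, whereas Theorem 2 gives $9/(1-\rho)$ for every $\eta$. On well-conditioned instances the horizon of [1] can be the smaller one, and one may use the minimum of the two.

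**Example 2 (The logarithm in Theorem 3 is needed).** Take $A=\operatorname{diag}(\rho,\rho^2)$, $X^{\rm in}=\{(1,1)^\intercal\}$, $Q=0$ and $q=(\eta,-1)^\intercal$, with $0<\eta<1$. Then $\nu_k=\rho^k(\eta-\rho^k)$ and $L\le1$. Choosing $k$ with $\rho\eta/2<\rho^k\le\eta/2$ gives $\nu_{\rm opt}\ge\rho\eta^2/4$. Thus
$$\ln(L/\nu_{\rm opt})\le2\ln(1/\eta)+\ln(4/\rho).$$
However, no term is positive before the rank $\ln(1/\eta)/\ln(1/\rho)$.

**Example 3 (State-dependent switching).** Consider the continuous piecewise affine map
$$(x,y)\mapsto\Big(\frac x2,\ \frac y2+\max\big(0,\,2^{-n-1}-|x-2^{-n}|\big)\Big).$$
Its linear parts do not depend on $n$, and their joint spectral radius is $1/2$. From $(1,0)$, the objective $y^2$ peaks at the rank $n+1$. So Theorem 2 has no analogue when the state dictates the choice of the matrix.

## 5 Conclusion And Future Works

The smallest uniform horizon for convex quadratic forms is of order $d/(1-\rho)$, for one diagonalizable matrix as for an arbitrary switched system. The horizon $d-1$ suffices up to the threshold $1/C_d\sim\ln2/(\sqrt2\,d)$. Other quadratic objectives require an additional logarithm, which cannot be removed.

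We have not determined the leading constant of $\mathbf K(d,\rho)$ for fixed $\rho$: our bounds place it between $1/(1-\rho)$ and $4.5/(1-\rho)$. Our results also take a bound on the joint spectral radius as an input, and they count ranks rather than operations. For several matrices, the number of products at each rank is exponential, and pruning them efficiently is a separate question.
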